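\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rep}{\mathrm{report}}

\title{\Large Burnishing: Subgroup Selection with the Power of a Global Test\\ via Outcome-Dependent Hold-Out Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlled subgroup selection asks for a data-dependent subgroup together with a guarantee that its mean response exceeds a cutoff. Data splitting and chiseling obtain this guarantee by hiding the points used for testing. We show that nothing needs to be hidden. In \emph{burnishing}, the analyst sees all the data, uses the outcomes to choose a hold-out set, and pays for this choice with an importance weight. Type I error is controlled in finite samples for all bounded outcomes. We prove two optimality results. First, for binary outcomes with small benefits, every monotone test of the hypothesis that nobody benefits can be turned into a valid subgroup selection procedure with asymptotically the same power, using $n+o(n)$ observations instead of $n$. The result is uniform over all covariate distributions and extends to a larger class of tests, which includes those of chiseling and characterizes the power attainable by burnishing. Second, a simple algorithm is valid for every black-box learner and, when the learner is consistent, attains the expected utility of an oracle that knows the subgroup in advance. No valid procedure does better when the benefit is homogeneous, and there are problems in which every version of chiseling needs twice as much data.
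\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that a trial shows no average benefit, but a test that pools evidence over many overlapping subgroups rejects the hypothesis that nobody benefits. A decision maker still needs to know whom to treat, and needs assurance that treating them helps on average. How much more data does this require? A related question arises with machine learning. If a learner finds the right subgroup from $n$ observations, and $n$ observations would suffice to confirm that subgroup, can the same observations do both jobs?

Data splitting gives each observation one job. Cheng, Spector and Janson \cite{CSJ} improved on it with \emph{chiseling}, which shrinks a candidate region step by step, learns from the excluded points and tests on those that remain. They compare it empirically with an oracle that has one full sample for learning and another for testing. They also ask whether one can dispense with the initial split, undo a bad exclusion, or reveal points according to their outcomes. Underlying these questions is a more basic one: is the conflict between discovery and validation intrinsic to subgroup selection, or does it come from hiding data?

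\subsection{Our contribution}

We introduce a framework, \emph{burnishing}, in which the hold-out set is chosen after looking at all outcomes. It is valid in finite samples for every distribution of bounded outcomes (Lemma~\ref{lem:valid}). We use it to show that the conflict disappears in two broad settings.

Our main result (Theorem~\ref{thm:main}) concerns binary outcomes. Take any exactly calibrated test of the global null whose statistic is nondecreasing in the outcomes, or more generally any \emph{co-valid} test (Definition~\ref{def:covalid}). The test need not point to any subgroup. We construct a valid procedure that reports a subgroup nearly as often as the test rejects. If no one's success probability exceeds the cutoff by more than a small $\epsilon$, it needs only $O(1+n\epsilon)$ extra observations. Harm may be arbitrarily large, and nothing is assumed about the covariates or about the learnability of the best subgroup. This is an existence theorem, and the subgroups it produces may include a unit with a probability between zero and one.

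Our second result (Theorem~\ref{thm:oracle}) is an algorithm that calls an arbitrary learner $2K+1$ times, for a chosen number of folds $K$, and reports one of the learner's own regions. It is always valid. If the learner is consistent, at any rate, its expected utility approaches that of the oracle, which is the best possible for a homogeneous benefit. Theorem~\ref{thm:chisel} gives a problem in which chiseling needs twice as many observations, however it shrinks the region and allocates its error budget.

\subsection{Related work}

\textbf{Splitting and masking.} Data splitting was analyzed by Cox \cite{Cox} and refined through data carving \cite{FST}. Chiseling \cite{CSJ} is the closest earlier method, and we adopt its error criterion and utility. The power lost by masking is studied in a normal means model in \cite{CLK}. Sequential validation \cite{LvdL,cram} tests each batch with a rule trained on earlier batches, so the first batches are tested with poorly trained rules. Cross-validation avoids this, but its guarantees are asymptotic and rely on stability or convergence of the learner \cite{Bayle,Fava}. We use convergence only for power.

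\textbf{Selective inference.} Conditional methods can be efficient within a structured class of subgroups \cite{AKM}. Black-box versions rerun the selection rule on perturbed data to estimate the law of a statistic given the selection \cite{MTT,LMT,LP}. Our algorithm shares the idea of perturbing and refitting. It needs no Gaussian approximation for validity, and the refit need not reproduce the original region. Its guarantee is not conditional on the selection.

\textbf{From global tests to specific findings.} Scheff\'e \cite{Scheffe} showed that a significant $F$-test always yields a significant contrast. Theorem~\ref{thm:main} is a distribution-free analogue for subgroups. In learning theory, tests have been converted into learners at polynomial cost \cite{Vadhan,KL}. Koning and van Meer \cite{KvM} convert tests into anytime-valid tests of the same hypothesis without loss.

\textbf{Tools that we borrow.} We use testing by betting \cite{WSR}, averaging of predictable rules \cite{CCG}, averaging of e-values over splits \cite{WRB}, and a correction in the style of Hastings \cite{Hastings}. The term \emph{co-valid} comes from Ming et al.\ \cite{Ming}. Zhu and Duchi \cite{ZD} prove the validity of tests through leave-one-out inequalities like \eqref{eq:cert} below. We add two facts about such inequalities: their multipliers can be made uniformly small at little cost in power, and small multipliers yield a valid subgroup. The first fact uses the directed Poincar\'e inequality of Fei and Ferreira Pinto \cite{FFP}.

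\section{Problem statement: controlled subgroup selection}

The data $\D=(X_i,Y_i)_{i=1}^n$ are i.i.d.\ from an unknown distribution $P$, with covariates in an arbitrary measurable space $\X$. After subtracting the cutoff and rescaling, we assume $Y\in[-1,1]$. In a randomized trial with bounded responses and propensities bounded away from $0$ and $1$, $Y$ can be a rescaled inverse-probability-weighted outcome.

A \emph{subgroup} is a function $w:\X\to[0,1]$ giving the probability that a unit is included. Equivalently, it is the region $\{(x,u):u<w(x)\}$ after an independent uniform covariate is appended. We identify a region $R\subseteq\X$ with its indicator $\one_R$. The \emph{utility} is
\[
U(w):=\E[w(X)Y],
\]
where $(X,Y)$ is a fresh draw and $w$ is held fixed. A procedure reports either a subgroup $\hat w$ or nothing. It is \emph{valid} at level $\alpha\in(0,1/2)$ if
\begin{equation}\label{eq:valid}
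\Prb\big(\rep,\ U(\hat w)\le 0\big)\le\alpha\qquad\text{for every }P.
\end{equation}
Its \emph{power} is $\Prb(\rep)$ and its \emph{expected utility} is $\E[U(\hat w)\one\{\rep\}]$. Every valid procedure tests the \emph{global null} that $\E[Y\mid X]\le0$ almost surely. Requirement \eqref{eq:valid} is stronger, since it also applies when some units benefit and others are harmed.

\medskip\noindent\textbf{Notation and conventions.} We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $z:=\Phi^{-1}(1-\alpha)$, and $a_+$, $a_-$ for positive and negative parts. The dataset without the points in $S$ is $\D_{-S}$. Monotonicity is coordinatewise. All functions are measurable, and learners may use independent randomness.

\section{Methodology}

\subsection{Overview of our approach}

A random split yields a valid measure of evidence for the subgroup learned from its training part. Averaged over all splits, this evidence is often dominated by rare splits that put unusually many of the subgroup's successes in the hold-out set. A uniformly drawn split misses them. Burnishing draws such a split on purpose and corrects for having done so. In this way a small hold-out set can carry the evidence of the whole sample. The name reflects that we clean data that have been used, whereas chiseling keeps them ``untarnished.''

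\subsection{Choosing the hold-out set after seeing the data}\label{sec:thought}

Fix $0<\theta<\delta<1$. Suppose that the analyst has studied all the data and marked the points that seem to benefit. Let $\hat Y_i$ equal $Y_i$ for a marked point and $0$ otherwise. Independently put each point in a hold-out set $S$ with probability
\begin{equation}\label{eq:tilt}
\frac{\delta+\theta\hat Y_i}{1+\theta\hat Y_i}.
\end{equation}
High outcomes among the marked points are removed preferentially, so a suitable $\theta$ erases the apparent benefit from $\D_{-S}$. Now train a prespecified learner on $\D_{-S}$ and call its region $R$.

Had $S$ been drawn by $\delta$-coins, $\prod_{i\in S}(1+\theta\delta^{-1}\one_R(X_i)Y_i)$ would have conditional mean at most one whenever $U(R)\le0$. Multiplying it by the ratio of the probability of $S$ under $\delta$-coins to its probability under \eqref{eq:tilt} gives
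\begin{equation}\label{eq:Mhat}
\hat M:=\prod_{i=1}^n(1+\theta\hat Y_i)\ \times\ \prod_{i\in S}\frac{\delta+\theta\one_R(X_i)Y_i}{\delta+\theta\hat Y_i}.
\end{equation}
The first factor is the naive evidence computed from \emph{all} the data. The second equals one if the refit agrees with the marks on $S$. By the next subsection, it is valid to report $R$ when $\hat M\ge1/\alpha$. A region that is found again after its benefit has been erased can therefore be tested as if it had been prespecified.

\subsection{General framework}

A \emph{plan} $\xi$ lists distinct hold-out indices $i_1,\dots,i_m$ and \emph{stakes} $w_1,\dots,w_m:\X\to[0,1]$, together with any auxiliary variables used to define them. Its \emph{wealth} and \emph{exposure} are
\[
M(\xi):=\prod_{t=1}^m\big(1+w_t(X_{i_t})Y_{i_t}\big),\qquad W(\xi):=\sum_{t=1}^m w_t .
\]
A distribution $\pi(d\xi\mid\D)$ over plans is \emph{honest} if the list of indices is independent of $\D$, and each $w_t$ is computed from this list, the points outside $\{i_t,\dots,i_m\}$, and independent randomness.

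\begin{definition}[Burnishing]\label{def:burnish}
A \emph{burnishing procedure} draws a plan $\xi$ and decides whether to report in such a way that, for some honest $\pi$ and every dataset,
\begin{equation}\label{eq:dom}
\Prb(\rep,\ d\xi\mid\D)\le\alpha\,M(\xi)\,\pi(d\xi\mid\D).
\end{equation}
Its reported subgroup $\hat w$ must satisfy $W(\xi)=c\,\hat w$ for some $c\ge0$.
\end{definition}

\begin{lemma}[Validity]\label{lem:valid}
For every burnishing procedure, every $P$ and every $u\in\mathbb R$,
\[
\Prb\big(\rep,\ U(W(\xi))\le u\big)\le\alpha e^u .
\]
In particular, the procedure satisfies \eqref{eq:valid}.
\end{lemma}

\begin{proof}
Under $\pi$, the $t$th factor of $M$ has conditional mean $1+U(w_t)\le e^{U(w_t)}$ given everything used to compute $w_1,\dots,w_t$. Hence $\E_\pi[Me^{-U(W)}]\le1$. By \eqref{eq:dom}, the probability is at most $\alpha\E_\pi[M\one\{U(W)\le u\}]\le\alpha e^u$. Finally, $U(\hat w)\le0$ implies $U(W)\le0$.
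\end{proof}

\subsection{Main result: burnishing matches tests of the global null}\label{sec:main}

In this subsection the outcome is binary with cutoff $p\in(0,1)$. Writing $q:=1-p$, we code a success as $Y=q$ and a failure as $Y=-p$. Let $\E_0$ denote expectation over i.i.d.\ outcomes with success probability $p$, with the covariates held fixed.

\begin{definition}[Co-valid test]\label{def:covalid}
A test $\phi:\X^n\times\{-p,q\}^n\to[0,1]$ is \emph{co-valid} at level $\alpha$ if, for all fixed covariates and every nonincreasing $g:\{-p,q\}^n\to[0,\infty)$,
\[
\E_0[\phi g]\le\alpha\,\E_0[g].
\]
\end{definition}

The laws with a nonincreasing density are exactly those under which $\E[Y_i\mid (Y_j)_{j\ne i}]\le0$ for all $i$. Thus a co-valid test keeps its level whenever no unit can be predicted to benefit from the outcomes of the others. Equivalently, it keeps its level given any decreasing event, such as the failure of an earlier one-sided test.

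\begin{proposition}[Examples]\label{prop:covalid}
The following are co-valid at level $\alpha$:
\begin{enumerate}
\item[(a)] every test that is nondecreasing in the outcomes and has $\E_0\phi\le\alpha$ for all covariates;
\item[(b)] the reporting decision of any version of chiseling that uses the exact binomial tests of \cite{CSJ}, including data splitting;
\item[(c)] the reporting decision of any burnishing procedure.
\end{enumerate}
\end{proposition}

A proof is given in Appendix~\ref{app:covalid}. Part (a) covers exactly calibrated scans over any class of subgroups, as well as Fisher's combination and higher criticism applied to one-sided subgroup $p$-values. It also covers the Neyman--Pearson test, given the covariates, against any prior under which no unit is below the cutoff.

For $\Gamma\in(1,\infty]$, let $\mathcal P(\Gamma)$ contain all distributions whose odds of success given $X$ are almost surely at most $\Gamma p/q$. This bounds the benefit and leaves the harm unrestricted.

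\begin{theorem}[From tests to subgroups]\label{thm:main}
Let $\phi$ be a co-valid level-$\alpha$ test on $n$ observations. Let $\eta\in(0,1)$ and $\Gamma\in(1,\infty]$, and set
\[
\tau:=\tanh\big(\tfrac14\log\Gamma\big),\qquad
m:=\Big\lceil\Big(1+\frac{n\tau}{\alpha\eta}\Big)\log\frac1\eta\Big\rceil .
\]
There is a burnishing procedure on $n+m$ observations such that
\begin{align*}
\Prb\big(\rep,\ U(\hat w)\le u/m\big)&\le\alpha e^u&&\text{for every $P$ and every $u\in\mathbb R$},\\
\Prb(\rep)&\ge(1-\eta)^2\,\E[\phi]&&\text{for every $P\in\mathcal P(\Gamma)$}.
\end{align*}
\end{theorem}

Taking $u=0$ gives validity, whether or not $P\in\mathcal P(\Gamma)$. The procedure is not told the covariate distribution. With $\Gamma=\infty$, a constant multiple of $n$ suffices for arbitrary effects. For small benefits, taking $\eta=\max(\sqrt\tau,1/n)$ gives the following.

\begin{corollary}[Selection is asymptotically free]\label{cor:free}
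Fix $\alpha$, let $\Gamma_n\to1$, and let $\phi_n$ be co-valid tests on $n$ observations, on arbitrary covariate spaces. There are valid procedures on $n+o(n)$ observations whose power is at least $(1-o(1))\E[\phi_n]$, uniformly over $\mathcal P(\Gamma_n)$.
\end{corollary}

Proposition~\ref{prop:covalid}(c) is a converse: up to $o(n)$ observations, burnishing has the same asymptotic power envelope as co-valid testing. By part (b), this envelope lies above the power of binomial chiseling.

The theorem also bounds the utility of the report. Fix $\alpha,\eta,p$ and let the benefit be at most a small $\epsilon\ge1/n$. Then $m=O(n\epsilon)$. Taking $u=\log2$, a subgroup with utility at least of order $1/(n\epsilon)$ is reported with probability at least $(1-\eta)^2\E[\phi]-2\alpha$. This is the order of the whole utility $\rho\epsilon$ of a barely detectable subgroup, whose mass $\rho$ satisfies $n\rho\epsilon^2\asymp1$.

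The proof has two steps. Say that a test $\psi$ with values in $[0,1]$ has a \emph{$\kappa$-certificate} if, on every dataset,
\begin{equation}\label{eq:cert}
\psi\le\alpha+\sum_{i=1}^n\lambda_iY_i,
\end{equation}
where each $\lambda_i\in[0,\kappa]$ is a function of all covariates and of the outcomes other than $Y_i$.

\begin{lemma}[Small certificates]\label{lem:cert}
In the setting of Theorem~\ref{thm:main}, there is a test $\psi$ with a $(\tau/\eta)$-certificate such that $\E[\psi]\ge(1-\eta)\E[\phi]$ for every $P\in\mathcal P(\Gamma)$.
\end{lemma}

\begin{lemma}[Peeling]\label{lem:peel}
Let the outcomes take values in any subset of $[-1,1]$. Suppose that $\psi$ has a $\kappa$-certificate with $\kappa>0$, and put $H:=1+n\kappa/\alpha$. For every $m\ge1$ there is a burnishing procedure on $n+m$ observations that reports $\hat w=W/m$ and has power at least $(1-e^{-m/H})\E[\psi]$ under every $P$.
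\end{lemma}

The lemmas are proved in Appendices~\ref{app:cert} and~\ref{app:peel}. With $\kappa=\tau/\eta$ we have $e^{-m/H}\le\eta$, so together with Lemma~\ref{lem:valid} they give Theorem~\ref{thm:main}.

\subsection{Burnishing a black-box learner}\label{sec:oracle}

We return to general $Y\in[-1,1]$ and to expected utility. Let $\mathcal A$ be any learner that maps datasets to regions. To \emph{cross-fit} a dataset, divide it by position into $K\ge2$ nearly equal folds. Let $\hat Y_i$ equal $Y_i$ if $X_i$ lies in the region learned without its fold, and $0$ otherwise. The \emph{scale} is $\hat s:=(\sum_i\hat Y_i^2)^{1/2}$ and the \emph{statistic} is $\hat T:=\sum_i\hat Y_i/\hat s$, with $0/0:=0$.

Algorithm~\ref{alg:burnish} follows Section~\ref{sec:thought}. It chooses the amount to erase so that the statistic of the remaining data resembles a fresh standard normal draw. This removes the slack in comparing \eqref{eq:Mhat} with $1/\alpha$.

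\begin{algorithm}[ht]
\caption{Erase and refit}\label{alg:burnish}
\textbf{Input:} dataset $\D$, learner $\mathcal A$, level $\alpha$, number of folds $K$; put $\delta:=1/K$
\begin{algorithmic}[1]
\State Cross-fit $\D$ to get $(\hat Y_i)$, $\hat s$ and $\hat T$. If $\hat T\le z$, report nothing.
\State Draw $G\sim N(0,1)$ and set $\theta\gets\one\{G\le z\}(\hat T-G)/\hat s$. If $\theta\ge\delta$, report nothing.
\State Draw $S$ according to \eqref{eq:tilt}.
\State Set $R\gets\mathcal A(\D_{-S})$. Cross-fit $\D_{-S}$ to get its scale $s'$ and statistic $T'$.
\State If $\theta=0$, report $R$ exactly when $T'>z$.
\State If $\theta>0$, compute $\hat M$ from \eqref{eq:Mhat} and report $R$ with probability
\[
\one\{T'\le z<T'+\theta s'\}\,\min\Big\{1,\ \frac{s'\varphi(T'+\theta s')}{\hat s\,\varphi(G)}\,\hat M\Big\}.
\]
\end{algorithmic}
\end{algorithm}

We study its power when the benefit is borderline even for an oracle. The distribution, the covariate space and the learner may all change with $n$.

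\begin{assumption}[Consistent learner]\label{ass:cons}
There are fixed regions $R_n$ such that $v_n^2:=n\E[Y^2\one_{R_n}(X)]\to\infty$ and $nU(R_n)/v_n\to h\in(0,\infty)$. For some $\delta_0>0$, uniformly over $(1-\delta_0)n\le k\le n$, the region $\hat R_k$ learned from $k$ observations satisfies
\[
\E\big[Y^2\one\{X\in\hat R_k\,\triangle\,R_n\}\big]=o(v_n^2/n),\qquad
\E\big|U(\hat R_k)-U(R_n)\big|=o\big(U(R_n)\big).
\]
\end{assumption}

Both conditions ask only that a relative error vanish. They can hold despite the weak benefit when the region is delineated by harm outside it, and they allow its mass to tend to zero. An oracle that applies the $z$-test to $R_n$ has limiting power $\Phi(h-z)$. So does the benchmark of \cite{CSJ}, which learns on $n$ observations and tests on $n$ more.

\begin{theorem}[The oracle is attainable]\label{thm:oracle}
Algorithm~\ref{alg:burnish} satisfies \eqref{eq:valid} for every learner, every $n$ and every $K$. Under Assumption~\ref{ass:cons}:
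\begin{enumerate}
\item[(a)] Its output satisfies
\[
\liminf_{K\to\infty}\,\liminf_{n\to\infty}\frac{\E[U(R)\one\{\rep\}]}{U(R_n)}\ge\Phi(h-z),
\]
and its power obeys the same bound.
\item[(b)] Suppose also that $\E[Y\mid X]\le0$ off $R_n$ and $\E[Y\mid X]=\omega_n\E[Y^2\mid X]$ on $R_n$, for constants $\omega_n$. Then every sequence of valid procedures has power at most $\Phi(h-z)+o(1)$ and expected utility at most $(\Phi(h-z)+o(1))U(R_n)$.
\end{enumerate}
\end{theorem}

A proof is given in Appendix~\ref{app:oracle}. The condition in (b) holds if $R_n$ is the optimal region and the conditional mean and variance are constant on it.

\subsection{Burnishing can be twice as efficient as chiseling}\label{sec:chisel}

Consider the search for one effect modifier among $d:=\lceil e^{\sqrt n/8}\rceil$ binary covariates. Fix $h>0$, let $X$ be uniform on $\{-1,1\}^d$, and let $Y\in\{-1,1\}$. Under $P_j$, for $1\le j\le d$,
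\[
\E[Y\mid X]=\begin{cases}a:=h\sqrt{2/n}&\text{if }X^{(j)}=1,\\ -b:=-n^{-1/4}&\text{if }X^{(j)}=-1.\end{cases}
\]
The analyst has $N=\lfloor cn\rfloor$ observations, where $c>1$ is fixed. The \emph{normalized utility} of a procedure is its expected utility, averaged over $j$ and divided by the optimal utility $a/2$.

\begin{theorem}[The cost of masking]\label{thm:chisel}
In this problem:
\begin{enumerate}
\item[(a)] Let the learner return $\{x:x^{(l)}=1\}$ for the $l$ that maximizes $\sum_iX_i^{(l)}Y_i$. As $n\to\infty$ and then $K\to\infty$, the normalized utility of Algorithm~\ref{alg:burnish} tends to $\Phi(h\sqrt c-z)$, the largest limit possible for a valid procedure.
\item[(b)] Every version of chiseling with polynomially many stages, whatever its shrinking rule, error allocation and conditionally valid tests, has normalized utility at most $\Phi(h\sqrt{c-1}-z)+o(1)$.
\end{enumerate}
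\end{theorem}

A proof is given in Appendix~\ref{app:chisel}. To reach normalized utility $\Phi(h-z)$, burnishing needs about $n$ observations and chiseling needs about $2n$. No larger factor is possible under Assumption~\ref{ass:cons}, since splitting $2n$ observations matches the oracle. At equal sample sizes the gap can be wide: for large $h$ and $c=1+h^{-3}$, the two values in the theorem are close to $1$ and to $\alpha$. A method tailored to this list of candidates could also avoid the loss, but Algorithm~\ref{alg:burnish} only needs to call the learner.

\section{Practical considerations}

\subsection{Strong signals}

Algorithm~\ref{alg:burnish} is designed for borderline benefits and gives up if there is too much to erase. It should be combined, by the Bonferroni correction, with an ordinary split that receives a small share of $\alpha$. If Assumption~\ref{ass:cons} holds with $h=\infty$, an ordinary split with any fixed hold-out fraction below $\delta_0$ has a diverging signal-to-noise ratio, so this share suffices.

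\subsection{Computation and interpretability}

Algorithm~\ref{alg:burnish} costs two cross-validations and one more fit. Its report is an output of $\mathcal A$, so it is a rectangle or a tree whenever the learner returns one. As with data splitting, the report is random and the seed must be fixed in advance. The construction behind Theorem~\ref{thm:main} solves an exponentially large linear program and averages over all subsamples. It shows what is statistically possible, and we have not optimized its constants. We report no numerical experiments.

\section{Discussion}

Valid subgroup selection does not require that any data be hidden. For binary outcomes with small benefits, a subgroup can be certified essentially whenever a co-valid test detects one. With a consistent learner, one sample can serve fully for both learning and testing. Several questions remain.
\begin{itemize}
\item \emph{Does Theorem~\ref{thm:main} extend beyond binary outcomes?} Only Lemma~\ref{lem:cert} uses this restriction.
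\item \emph{Which tests have small certificates that are easy to compute?}
\item \emph{What is the best expected utility when no learner is consistent?} Theorem~\ref{thm:main} matches power but gives only a lower bound on utility. We also do not claim that every valid procedure is co-valid.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AKM} I. Andrews, T. Kitagawa and A. McCloskey. Inference on winners. \emph{Quarterly Journal of Economics}, 2024.
\bibitem{Bayle} P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation confidence intervals for test error. \emph{NeurIPS}, 2020.
\bibitem{CCG} N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory}, 2004.
\bibitem{CLK} A. Chakraborty, J. Lee and E. Katsevich. Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764, 2026.
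\bibitem{CSJ} N. Cheng, A. Spector and L. Janson. Chiseling: powerful and valid subgroup selection via interactive machine learning. arXiv:2509.19490, 2025.
\bibitem{Cox} D. R. Cox. A note on data-splitting for the evaluation of significance levels. \emph{Biometrika}, 1975.
\bibitem{Fava} B. Fava. Training and testing with multiple splits: a central limit theorem for split-sample estimators. arXiv:2511.04957, 2025.
\bibitem{FFP} Y. Fei and R. Ferreira Pinto Jr. On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685, 2025.
\bibitem{FST} W. Fithian, D. Sun and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.
\bibitem{Harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 1960.
\bibitem{Hastings} W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. \emph{Biometrika}, 1970.
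\bibitem{cram} Z. Jia, K. Imai and M. L. Li. The cram method for efficient simultaneous learning and evaluation. arXiv:2403.07031v1, 2024.
\bibitem{KvM} N. W. Koning and S. van Meer. Anytime validity is free: inducing sequential tests. arXiv:2501.03982, 2025.
\bibitem{KL} P. K. Kothari and R. Livni. Improper learning by refuting. \emph{ITCS}, 2018.
\bibitem{LMT} S. Liu, J. Markovic-Voronov and J. Taylor. Black-box selective inference via bootstrapping. arXiv:2203.14504, 2022.
\bibitem{LP} S. Liu and S. Panigrahi. Flexible selective inference with flow-based transport maps. arXiv:2506.01150, 2025.
\bibitem{LvdL} A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 2016.
\bibitem{MTT} J. Markovic, J. Taylor and J. Taylor. Inference after black box selection. arXiv:1901.09973, 2019.
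\bibitem{Ming} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.
\bibitem{Scheffe} H. Scheff\'e. A method for judging all contrasts in the analysis of variance. \emph{Biometrika}, 1953.
\bibitem{Topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 1978.
\bibitem{Vadhan} S. Vadhan. On learning vs.\ refutation. \emph{COLT}, 2017.
\bibitem{WRB} L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. \emph{PNAS}, 2020.
\bibitem{WSR} I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{JRSS B}, 2024.
\bibitem{ZD} Y. Zhu and J. C. Duchi. Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.
\end{thebibliography}

\appendix

\section{Proofs of main results}

\subsection{Proof of Proposition~\ref{prop:covalid}}\label{app:covalid}

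We first record the facts about chiseling that we use from \cite{CSJ}. It builds nested regions $R_0\supseteq R_1\supseteq\cdots$, possibly after appending a uniform covariate. At stage $t$, the points inside $R_t$ are \emph{masked} and the others are \emph{revealed}. Let $\F_t$ be generated by the revealed points and the auxiliary randomness used so far. The region $R_t$ is $\F_t$-measurable, and $R_{t+1}$ is determined by $\F_t$ and the covariates. The levels $\alpha_t$ are $\F_t$-measurable and satisfy $\prod_t(1-\alpha_t)\ge1-\alpha$. The tests are \emph{conditionally valid}: if $R_t$ is null, it is rejected with probability at most $\alpha_t$ given $\F_t$ and no earlier rejection. The first rejected region is reported. Their sequential error control lemma implies that if these conditional bounds hold at every stage, for any filtration to which the levels are adapted, then some test rejects with probability at most $\alpha$.

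For binary outcomes, let $C_t$ count the successes among the $n_t$ masked points. There is no earlier rejection exactly when $C_t\le c_t$, for an $\F_t$-measurable $c_t$. The binomial test is nondecreasing in $C_t$ and has size $\alpha_t$ under $\mathrm{Binomial}(n_t,p)$ truncated at $c_t$.

Now fix the covariates and let the outcomes have a nonincreasing density $g$.

(a) Harris's inequality \cite{Harris} states that, under a product measure, a nondecreasing and a nonincreasing function have nonpositive covariance. Hence $\E_0[\phi g]\le\alpha\E_0[g]$.

(b) Given $\F_t$, the masked outcomes have a nonincreasing density $g_t$. The function $k\mapsto\E_0[g_t\mid C_t=k]$ is nonincreasing, because a uniform set of $k$ successes can be enlarged to a uniform set of $k+1$. Given also $C_t\le c_t$, the count therefore has a nonincreasing density relative to the truncated binomial law. The test rejects with conditional probability at most $\alpha_t$, and sequential error control applies.

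(c) Since $\E[Y_i\mid(Y_j)_{j\ne i}]\le0$, each factor of the wealth has conditional mean at most one under $\pi$. By \eqref{eq:dom}, $\Prb(\rep)\le\alpha\E_\pi M\le\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

Fix the covariates and put $\kappa:=\tau/\eta$. For a function $f$ on $\{-p,q\}^n$, let $\partial_if:=f|_{y_i=q}-f|_{y_i=-p}$. Then
\begin{equation}\label{eq:ibp}
\E_0[Y_if\mid(Y_j)_{j\ne i}]=pq\,\partial_if .
\end{equation}
Call $f\ge0$ \emph{$\Gamma$-regular} if $f|_{y_i=q}\le\Gamma f|_{y_i=-p}$ for all $i$; for $\Gamma=\infty$ this is no restriction. Under any $P\in\mathcal P(\Gamma)$, the density of the outcomes given the covariates is almost surely $\Gamma$-regular.

The pairs $(\psi,\lambda)$ allowed in \eqref{eq:cert} form a nonempty compact convex set, as do the $\Gamma$-regular densities $L$. We will show that for each such $L$,
\begin{equation}\label{eq:goal}
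\max_{(\psi,\lambda)}\E_0[L\psi]\ge(1-\eta)\,\E_0[L\phi].
\end{equation}
The minimax theorem then gives a single pair that works for all $L$. The pair of least Euclidean norm with this property is a Borel function of the vector of values of $\phi$, so it is measurable in the covariates. Integrating over the covariates proves the lemma.

\emph{Step 1: duality.} Attach a multiplier $g(y)\ge0$ to \eqref{eq:cert} at each outcome vector $y$. By linear programming duality and \eqref{eq:ibp}, the left side of \eqref{eq:goal} equals $\min_{g\ge0}J_L(g)$, where
\[
J_L(g):=\E_0(L-g)_++\alpha\E_0g+\kappa I(g),\qquad I(g):=pq\sum_i\E_0(\partial_ig)_+ .
\]
Let $g$ be a minimizer.

\emph{Step 2: $g$ is $\Gamma$-regular.} Assume $\Gamma<\infty$. We use a lattice comparison in the style of \cite{Topkis}. Fix $i$, and let the subscripts $1$ and $0$ denote restriction to $y_i=q$ and $y_i=-p$. With $J'$ the same functional in the other $n-1$ coordinates,
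\begin{equation}\label{eq:slices}
J_L(g)=pJ'_{L_1}(g_1)+qJ'_{L_0}(g_0)+\kappa pq\,\E_0(g_1-g_0)_+ .
\end{equation}
Convexity of the positive part gives, for all real numbers,
\[
(r\wedge r'-s\wedge s')_++(r\vee r'-s\vee s')_+\le(r-s)_++(r'-s')_+ .
\]
Apply this to $(r,r',s,s')=(L_1,\Gamma L_0,g_1,\Gamma g_0)$, using $L_1\le\Gamma L_0$, and to the values of $g_1$ and $\Gamma g_0$ at the two ends of each edge. This yields
\[
J'_{L_1}(g_1\wedge\Gamma g_0)+J'_{\Gamma L_0}(g_1\vee\Gamma g_0)\le J'_{L_1}(g_1)+J'_{\Gamma L_0}(\Gamma g_0).
\]
Put $\tilde g_1:=g_1\wedge\Gamma g_0$ and $\tilde g_0:=g_0\vee(g_1/\Gamma)$. Since $J'$ is jointly homogeneous in $L$ and $g$,
\[
\big[J'_{L_1}(\tilde g_1)-J'_{L_1}(g_1)\big]+\Gamma\big[J'_{L_0}(\tilde g_0)-J'_{L_0}(g_0)\big]\le0 .
\]
At least one bracket is nonpositive. Make only the corresponding replacement, of $g_1$ by $\tilde g_1$ or of $g_0$ by $\tilde g_0$. Either one strictly decreases $(g_1-g_0)_+$ wherever $g_1>\Gamma g_0$ and leaves it unchanged elsewhere. By \eqref{eq:slices} and minimality, there are no such points.

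\emph{Step 3: $g$ is nearly nonincreasing.} Let $f:=\sqrt g$. On an edge with $g_1>g_0$, Step 2 gives
\[
(f_1-f_0)^2=\frac{f_1-f_0}{f_1+f_0}\,(g_1-g_0)\le\tau\,(g_1-g_0),
\]
because $\tau=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$, or $\tau=1$ if $\Gamma=\infty$. Let $\bar f$ be the projection of $f$ onto the cone of nonincreasing functions, in the norm $\|f\|^2=\E_0f^2$. Then $\|\bar f\|\le\|f\|$. Also $\bar f\ge0$, since $\bar f_+$ lies in the cone and is at least as close to $f$. Lemma~\ref{lem:poincare} gives $\|f-\bar f\|^2\le\tau I(g)$.

\emph{Step 4: conclusion.} The function $\bar f^2$ is nonincreasing. By the triangle inequality, $\phi\le1$ and co-validity,
\[
\sqrt{\E_0[\phi g]}\le\sqrt{\E_0[\phi\bar f^2]}+\|f-\bar f\|\le\sqrt{\alpha\E_0g}+\sqrt{\tau I(g)} .
\]
Since $(r+s)^2\le r^2/(1-\eta)+s^2/\eta$, we get $(1-\eta)\E_0[\phi g]\le\alpha\E_0g+\kappa I(g)$. Finally $\phi L\le(L-g)_++\phi g$, so $(1-\eta)\E_0[\phi L]\le J_L(g)$. This is \eqref{eq:goal}. \qed

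\subsection{Proof of Lemma~\ref{lem:peel}}\label{app:peel}

Let $N:=n+m$ and $[N]:=\{1,\dots,N\}$. For $A\subseteq[N]$ with $|A|\ge n$, let $F_A$ be the average of $1+\alpha^{-1}\sum_l\lambda_lY_l$ over all datasets formed by ordered $n$-tuples of distinct points of $A$. By \eqref{eq:cert}, $F_A\ge0$.

Define $f_A:\X\to[0,H]$ as follows. Draw a uniform ordered $(n-1)$-tuple of distinct points of $A$, insert the covariate $x$ at position $l$, and evaluate $\lambda_l$, which does not need the missing outcome. Let $f_A(x)$ be $\alpha^{-1}$ times the sum over $l$ of the resulting averages. For $|A|=t>n$,
\begin{equation}\label{eq:ustat}
F_A=\frac1t\sum_{i\in A}F_{A\setminus i}
\qquad\text{and}\qquad
F_A=1+\frac1t\sum_{i\in A}f_{A\setminus i}(X_i)Y_i .
\end{equation}
The first identity follows by discarding a uniform point before drawing the tuple. The second follows by conditioning the $l$th term on the point at position $l$.

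Set
\[
r_t:=(1-1/H)^{t-n},\qquad Q_A:=r_{|A|}+(1-r_{|A|})F_A,\qquad w_A:=\frac{r_{|A|}\,f_A}{H\,Q_A}.
\]
Then $Q_A\ge r_{|A|}>0$, so $w_A$ takes values in $[0,1]$. Also $Q_A=1$ when $|A|=n$. For $|A|=t>n$, \eqref{eq:ustat} gives
\begin{equation}\label{eq:recursion}
\frac1t\sum_{i\in A}Q_{A\setminus i}\big(1+w_{A\setminus i}(X_i)Y_i\big)
=r_{t-1}+(1-r_{t-1})F_A+\frac{r_{t-1}}{H}(F_A-1)=Q_A .
\end{equation}

The procedure starts from $A=[N]$ and removes $m$ points one at a time. From the current set $A$ it removes $i$ with probability
\[
\frac{Q_{A\setminus i}\,\big(1+w_{A\setminus i}(X_i)Y_i\big)}{|A|\,Q_A}
\]
and assigns that point the stake $w_{A\setminus i}$. These probabilities sum to one by \eqref{eq:recursion}. The plan lists the removed points in reverse order of removal. The procedure reports $W/m$ with probability $\min\{1,\alpha Q_{[N]}\}$.

Let $\pi$ remove points uniformly and assign the same stakes. It is honest, because $w_{A\setminus i}$ uses only the points in $A\setminus i$. The removal probabilities telescope, so the procedure draws the plan $\xi$ with probability $\pi(\xi\mid\D)M(\xi)/Q_{[N]}$. This proves \eqref{eq:dom}.

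Let $\bar\psi\in[0,1]$ be the average of $\psi$ over all ordered $n$-tuples of distinct points. By \eqref{eq:cert}, $\alpha F_{[N]}\ge\bar\psi$, so the conditional probability of a report is at least $(1-r_N)\bar\psi$. Take expectations and use $r_N\le e^{-m/H}$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\textbf{Validity.} Define an honest $\pi$ as follows. Draw $S$ by independent $\delta$-coins, with probabilities $\pi_0(S)$, and compute $R,s',T'$ from $\D_{-S}$. If $T'>z$ or $s'=0$, put $\theta=0$. Otherwise draw $T''$ from $N(0,1)$ conditioned to exceed $z$, and put $\theta=(T''-T')/s'$. Give every point of $S$ the stake $\min\{1,\theta/\delta\}\one_R$.

The algorithm draws $(S,\theta=0)$ and reports with probability $\alpha\pi_0(S)\one\{\hat T>z,\,T'>z\}$. The wealth of this plan is one, so \eqref{eq:dom} holds at $\theta=0$.

For $0<\theta<\delta$, take densities with respect to $\pi_0(S)\,d\theta$. The algorithm proposes $(S,\theta)$ with density
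\[
k_1=\one\{\hat T-\theta\hat s\le z<\hat T\}\ \hat s\,\varphi(\hat T-\theta\hat s)\ \frac{\prod_{i\in S}(1+\theta\hat Y_i/\delta)}{\prod_{i=1}^n(1+\theta\hat Y_i)},
\]
while $\alpha M\pi$ has density
\[
k_2=\one\{T'\le z<T'+\theta s'\}\ s'\varphi(T'+\theta s')\prod_{i\in S}\big(1+\theta\one_R(X_i)Y_i/\delta\big).
\]
The probability in the last line of the algorithm is $\min\{1,k_2/k_1\}$. Reports therefore have density $\min\{k_1,k_2\}\le k_2$. Hence \eqref{eq:dom} holds, and Lemma~\ref{lem:valid} applies.

\medskip\noindent\textbf{Part (a).} Fix $\delta<\delta_0/2$. Let $\mathbb Q$ be the law under which $S\sim\pi_0$ is independent of $\D$. Fix $\zeta\in(0,1)$ and let $B:=\{U(R)\ge(1-\zeta)U(R_n)\}$, so that $\mathbb Q(B)\to1$. The formulas above, with $\theta=\Delta/v_n$, give
\begin{equation}\label{eq:power}
\Prb(\rep,B)=\alpha\,\mathbb Q(\hat T>z,\,T'>z,\,B)+\int_0^{\delta v_n}\E_{\mathbb Q}\Big[\frac{\min\{k_1,k_2\}}{v_n}\one_B\Big]\,d\Delta .
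\end{equation}

We find the limits under $\mathbb Q$. Put $Y_i^*:=Y_i\one_{R_n}(X_i)$. Since $|Y_i^*|\le1$ and $v_n\to\infty$, the Lindeberg theorem gives
\[
\Big(\frac1{v_n}\sum_{i\in S}Y_i^*,\ \frac1{v_n}\sum_{i\notin S}Y_i^*\Big)\Rightarrow(V,V'),
\]
where $V\sim N(\delta h,\delta)$ and $V'\sim N((1-\delta)h,1-\delta)$ are independent. The corresponding sums of squares, divided by $v_n^2$, tend in probability to $\delta$ and $1-\delta$.

Suppose that $\hat R$ is trained on one index set and $I$ is a disjoint index set, both independent of $\D$, and that the first has size at least $(1-\delta_0)n$ with probability tending to one. Given the index sets and $\hat R$, the variables $D_i:=Y_i\one_{\hat R}(X_i)-Y_i^*$, $i\in I$, are i.i.d.\ with mean $o_P(v_n/n)$ and second moment $o_P(v_n^2/n)$. Hence
\[
\sum_{i\in I}D_i=o_P(v_n),\qquad \sum_{i\in I}\big|Y_i^2\one_{\hat R}(X_i)-(Y_i^*)^2\big|=\sum_{i\in I}D_i^2=o_P(v_n^2).
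\]
Apply this to each fold, to its intersection with $S$, to $S$ itself, and to each fold of $\D_{-S}$. The size condition holds because $(1-\delta)^2>1-\delta_0$.

Write $T:=V+V'$, $\gamma:=\sqrt{1-\delta}$ and $\Lambda:=\exp(\Delta V/\delta-\Delta^2/(2\delta))$. For fixed $\Delta$, expanding the logarithms to second order shows that the following limits hold jointly in distribution:
\[
\hat T\to T,\quad \hat s/v_n\to1,\quad T'\to V'/\gamma,\quad s'/v_n\to\gamma,\quad \prod_{i=1}^n(1+\theta\hat Y_i)\to e^{\Delta T-\Delta^2/2},
\]
and both products over $S$ tend to $\Lambda$. Define $\chi(t,\Delta):=\one\{t\le z<t+\Delta\}\varphi(t+\Delta)$. Since $\varphi(T-\Delta)=\varphi(T)e^{\Delta T-\Delta^2/2}$,
\[
(k_1,k_2)/v_n\Rightarrow\big(\chi(T-\Delta,\Delta)\Lambda,\ \gamma\chi(V'/\gamma,\gamma\Delta)\Lambda\big).
\]
For any $F\ge0$, Gaussian tilting gives $\E[\Lambda F(V,V')]=e^{\Delta h}\E F(V+\Delta,V')$. By Fatou's lemma, the limit inferior of \eqref{eq:power} is thus at least
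\[
\alpha\,\Prb(T>z,\,V'/\gamma>z)+\int_0^\infty e^{\Delta h}\,\E\min\big\{\chi(T,\Delta),\,\gamma\chi(V'/\gamma,\gamma\Delta)\big\}\,d\Delta .
\]
Here $T\sim N(h,1)$, and $V'/\gamma-T\to0$ in probability as $\delta\to0$. By Fatou's lemma again, the limit inferior as $\delta\to0$ is at least
\[
\alpha\Phi(h-z)+\int_{t\le z}\int_{t+\Delta>z}e^{\Delta h}\varphi(t-h)\varphi(t+\Delta)\,d\Delta\,dt .
\]
The integrand equals $\varphi(t)\varphi(t+\Delta-h)$, so the integral is $(1-\alpha)\Phi(h-z)$ and the sum is $\Phi(h-z)$. This proves the claim about power.

It remains to bound negative utility. Under $\pi$, the wealth has conditional mean at most one when $U(R)\le0$. So \eqref{eq:dom} gives
\[
\E[U(R)_-\one\{\rep\}]\le\alpha\E_{\mathbb Q}[U(R)_-]\le o(U(R_n))+\mathbb Q(|S|>\delta_0n).
\]
The last term is exponentially small, whereas $U(R_n)\ge1/n$ for large $n$. The expected utility is therefore at least $((1-\zeta)\Prb(\rep,B)-o(1))U(R_n)$. Let $\zeta\to0$.

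\medskip\noindent\textbf{Part (b).} We have $\omega_n=nU(R_n)/v_n^2=(h+o(1))/v_n$. Let $P^\circ$ have density $(1-\omega_nY\one_{R_n}(X))/(1-\omega_nU(R_n))$ relative to $P$. Its conditional mean is zero on $R_n$ and unchanged elsewhere, so it satisfies the global null. Under $P$, the likelihood ratio $\Lambda_n$ of the sample under $P^\circ$ relative to $P$ converges in distribution to $e^{-hT+h^2/2}$, where $T\sim N(h,1)$. Validity gives $\E[\Lambda_n\one\{\rep\}]\le\alpha$. With $C:=e^{hz-h^2/2}$,
\[
\Prb(\rep)\le C\alpha+\E(1-C\Lambda_n)_+\longrightarrow C\alpha+\Phi(h-z)-C\alpha .
\]
No subgroup has utility above $U(R_n)$, so the bound on expected utility follows. \qed

\subsection{Proof of Theorem~\ref{thm:chisel}}\label{app:chisel}

\textbf{Part (a).} Under $P_j$, the variable $X^{(l)}Y$ has mean $(a+b)/2$ if $l=j$ and mean zero otherwise. Choose $c'\in(1,c)$ and $\zeta\in(0,1)$ with $\zeta^2c'>1$. Compare each sample mean with $\zeta b/2$. By Hoeffding's inequality, the learner errs on $k\ge c'n$ observations with probability at most
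\[
d\,e^{-k\zeta^2b^2/8}+e^{-k(1-\zeta)^2b^2/8}=e^{-\Omega(\sqrt n)}.
\]
Thus Assumption~\ref{ass:cons} holds at sample size $N$, with $h\sqrt c$ in place of $h$. Both parts of Theorem~\ref{thm:oracle} apply.

\medskip\noindent\textbf{Part (b).} We use the description of chiseling in Appendix~\ref{app:covalid}. Let $w_t$ be the $\F_t$-measurable subgroup that would be reported at stage $t$, and let the shrinking continue regardless of rejections. Fix $\eta\in(0,1)$, put $k:=\lfloor(1-\eta)n\rfloor$, and let $\nu$ be the first stage at which at least $k$ points are revealed, with $\nu=\infty$ if there is none.

Order the points by the stage at which they are revealed, breaking ties by index and putting unrevealed points last. The identity of each point in this order is determined by the covariates, the auxiliary randomness and the preceding outcomes. Let $\mathcal G$ be generated by the covariates, the auxiliary randomness and the first $k$ outcomes. Then the subgroups $(w_t)_{t<\nu}$ and the set $I$ of the last $N-k$ points are $\mathcal G$-measurable. With $U_j$ the utility under $P_j$, define
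\[
\mathcal J:=\{j:U_j(w_t)>\eta a\text{ for some }t<\nu\}\ \cup\ \Big\{j:\sum_{i\in I}X_i^{(j)}>\eta N\Big\}.
\]

\emph{Step 1: $\mathcal J$ is small.} For large $n$ we have $b\ge a$, so $U_j(w)\le a\E[w(X)X^{(j)}]$. By Bessel's inequality, each $w_t$ contributes at most $\eta^{-2}$ indices to the first set.

Since $\log d=o(N)$, Hoeffding's inequality shows that with probability tending to one, $|\sum_{i\le N}X_i^{(j)}X_i^{(l)}|\le\eta^2N/2$ for all $j\ne l$. On this event, suppose that the second set has $s$ elements. Summing their columns and applying the Cauchy--Schwarz inequality gives $(s\eta N)^2\le N(sN+s^2\eta^2N/2)$, so $s\le2/\eta^2$. Hence, outside an event of vanishing probability that depends only on the covariates, $|\mathcal J|\le n^{O(1)}$.

\emph{Step 2: $\mathcal J$ misses the true index.} Let $P_*$ make $Y$ independent of $X$ with mean $(a-b)/2$. For one point, the log likelihood ratio of $P_j$ to $P_*$ is $O(b)$ in absolute value. Its mean under $P_j$, given either value of $X^{(j)}$, is $(1+o(1))b^2/8$. The log likelihood ratio on $\mathcal G$ is the sum of these terms over the first $k$ points. By Chebyshev's inequality for martingales, it equals $(1-\eta+o(1))\sqrt n/8+O_P(n^{1/4})$ under $P_j$. So it is at most $(1-\eta/2)\log d$ with probability tending to one, uniformly in $j$. Changing measure to $P_*$,
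\[
\frac1d\sum_jP_j(j\in\mathcal J)\le o(1)+d^{-\eta/2}\,n^{O(1)}=o(1).
\]

\emph{Step 3: late rejections.} Put $r:=\lceil(N-k+\eta N)/2\rceil$. If $j\notin\mathcal J$ and $\nu<\infty$, at most $r$ of the points masked at stage $\nu$ have $X^{(j)}=1$, since all masked points lie in $I$. Let $B_j$ be the event that $\nu<\infty$, there are at most $r$ such points, and the first rejection occurs at stage $\nu$ or later.

We turn $B_j$ into a test between the means $0$ and $a$ for $r$ i.i.d.\ signs. Simulate a dataset from $P_j$ and shrink until stage $\nu$. If $\nu=\infty$ or more than $r$ masked points have $X^{(j)}=1$, accept. Otherwise overwrite the outcomes of those points with the signs, which does not alter the shrinking up to stage $\nu$. Run chiseling on the modified dataset and reject if $B_j$ occurs.

If the signs have mean $a$, this test rejects with probability $P_j(B_j)$. Suppose they have mean $0$, and let $P_j^\circ$ be $P_j$ with $a$ replaced by $0$. Given $\F_\nu$, the test then rejects with probability $P_j^\circ(B_j\mid\F_\nu)$. Every region is null under $P_j^\circ$. Sequential error control, applied conditionally from stage $\nu$ onward, bounds this probability by $\alpha$. The Neyman--Pearson lemma and the central limit theorem now give, uniformly in $j$,
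\[
P_j(B_j)\le\Phi(a\sqrt r-z)+o(1)=\Phi\big(h\sqrt{c-1+\eta+c\eta}-z\big)+o(1).
\]

If $j\notin\mathcal J$, a report made before stage $\nu$ has utility at most $\eta a$, and any later report implies $B_j$. No report has utility above $a/2$. The normalized utility is therefore at most $2\eta+\Phi(h\sqrt{c-1+\eta+c\eta}-z)+o(1)$. Let $\eta\to0$. \qed

\section{Proof of a technical lemma}

For $p=1/2$, the following is Theorem~1.10 of Fei and Ferreira Pinto \cite{FFP}. We need general $p$, so we include a short proof based on their directed Laplacian.

\begin{lemma}[Directed Poincar\'e inequality]\label{lem:poincare}
For every $f:\{-p,q\}^n\to\mathbb R$,
\[
\min_{\bar f\text{ nonincreasing}}\E_0(f-\bar f)^2\le\mathcal E(f):=pq\sum_i\E_0(\partial_if)_+^2 .
\]
\end{lemma}

\begin{proof}
For a function $u$, put $A_i:=(\partial_iu)_+$, which does not depend on $y_i$. By \eqref{eq:ibp}, the gradient of $\mathcal E$ at $u$, in the inner product given by $\E_0$, is $2\sum_iY_iA_i$. For $i\ne j$, two applications of \eqref{eq:ibp} give
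\[
\E_0[Y_iA_iY_jA_j]=(pq)^2\,\E_0[\partial_jA_i\cdot\partial_iA_j]\ge0,
\]
because each factor is either zero or has the sign of $\partial_i\partial_ju$. Hence $\|\sum_iY_iA_i\|^2\ge\sum_i\|Y_iA_i\|^2=\mathcal E(u)$. It follows that the gradient of $\sqrt{\mathcal E}$ has norm at least one wherever $\mathcal E>0$.

For $\zeta\in(0,1)$, let $u$ minimize the continuous, coercive function $\sqrt{\mathcal E(u)}+\zeta\|u-f\|$. If $\mathcal E(u)>0$, a small step against the gradient of $\sqrt{\mathcal E}$ would decrease it. So $\mathcal E(u)=0$, which means that $u$ is nonincreasing. Comparison with the value at $f$ gives $\zeta\|u-f\|\le\sqrt{\mathcal E(f)}$. Let $\zeta\to1$.
\end{proof}

\end{document}
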